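# CONSISTENCY IN CONCAVE REGRESSION AFTER FINITELY MANY SWEEPS OF HILDRETH'S PROCEDURE

Claude

*Autonomous unpublished manuscript*

A concave Lipschitz function is observed with independent errors at $n$ points of $[0,1]$. Hildreth's procedure approaches the concave least squares estimator by sweeping repeatedly through the constraints. We ask how many sweeps consistency requires. Suppose the error variances are bounded above and away from zero. Until it reaches $n^{-4/5}$, the mean squared error after $s$ sweeps has exact order $s^{-1/4}$ for regularly spaced points, and $s^{-1/5}$ for points drawn independently from a density bounded above and away from zero. For normal errors we also treat almost sure uniform consistency of the average of the iterates. With regular spacing, the conclusion of Hanson and Pledger's theorem holds if and only if $s/(\log n)^4\to\infty$. With random points its two halves separate: the critical number of sweeps is $n^{1+o(1)}$ for the bound from above and $n^{2+o(1)}$ for the bound from below.

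*AMS subject classifications.* Primary 62G08; Secondary 62G20, 90C20.

*Key words and phrases.* Concave regression, consistency, Hildreth's procedure, Dykstra's algorithm, coordinate descent, early stopping.

**1. Introduction and summary.** Let $Y_k=m(t_k)+Z_k$, where $m$ is concave on $[0,1]$, and let $m_n$ be the concave least squares fit to the first $n$ observations. Fix $0<\alpha<\beta<1$. Hanson and Pledger [12] gave conditions under which, almost surely,

$$\limsup_n\ \max_{[0,1]}(m_n-m)\le0\qquad\text{and}\qquad\limsup_n\ \max_{[\alpha,\beta]}(m-m_n)\le 0. \tag{1.1}$$

Having no formula for $m_n$, they referred to the iterative procedure of Hildreth [13], which is also Dykstra's algorithm [7] for this problem. That procedure generally reaches $m_n$ only in the limit. When does the function it actually computes become consistent?

Much has since been learned about $m_n$ itself. Pointwise rates and limit laws are in [15] and [10], and uniform rates in [6]. The global rate $n^{-4/5}$ is established in [11] and [4], and arbitrary designs are treated in [2]. For fixed data, Hildreth's procedure converges geometrically [14], and general results on coordinate descent [1] give an $O(1/s)$ bound after $s$ sweeps. The constants in these bounds depend on the conditioning of the problem or on the size of the multipliers, and deteriorate with $n$. See [5] for a survey of algorithms. The usual theory of early stopping, as in [3], concerns iterations that start smooth and move toward the data, whereas Hildreth's starts at the data. We know of no earlier determination of the statistical error of its iterates.

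(A1) The function $m$ is concave and Lipschitz on $[0,1]$.

(A2) The design is of one of two kinds. It is *regular* if $t_1,\dots,t_n$ cut $[0,1]$ into $n+1$ intervals whose lengths lie between two fixed positive multiples of $1/n$; here the points may depend on $n$. It is *random* if $t_1,t_2,\dots$ are independent with a common density bounded above and away from zero on $[0,1]$. Put $\kappa=4$ for a regular design and $\kappa=5$ for a random one.

(A3) Given the design, the $Z_k$ are independent, with mean zero and with variances between two positive constants.

Let $m_{n,s}$ be the fit after $s$ left-to-right sweeps, started from the data. Let $\bar m_{n,s}=s^{-1}\sum_{k=1}^s m_{n,k}$, and put

$$\mathcal R(n,s)=n^{-1}E\sum_{k=1}^n[m_{n,s}(t_k)-m(t_k)]^2 .$$

The letters $c,C$ denote positive constants which do not depend on $n$ or $s$ and may change from line to line.

THEOREM 1. *Assume* (A1)–(A3). *For all sufficiently large $n$,*

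$$cs^{-1/\kappa}\le \mathcal R(n,s)\le Cs^{-1/\kappa}\qquad\text{for }1\le s\le n^{4\kappa/5},$$

*and $\mathcal R(n,s)\le Cn^{-4/5}$ for all larger $s$. The same holds with $\bar m_{n,s}$ in place of $m_{n,s}$.*

Thus any number of sweeps tending to infinity gives consistency in mean square. The number needed for the rate $n^{-4/5}$ has exact order $n^{16/5}$ for a regular design and $n^4$ for a random one.

For the analogue of (1.1) we add an assumption.

(A4) The $Z_k$ are independent $N(0,\sigma^2)$ variables, independent of the design.

Given positive integers $s_n$, write

$$\Delta_n^+=\max_{[0,1]}(\bar m_{n,s_n}-m),\qquad \Delta_n^-=\max_{[\alpha,\beta]}(m-\bar m_{n,s_n}).$$

THEOREM 2. *Assume* (A1)–(A4) *with a regular design. The following hold almost surely.*

(a) *If $s_n/\log^4n\to\infty$, then $\limsup\Delta_n^+\le0$ and $\limsup\Delta_n^-\le0$. Otherwise both upper limits are positive.*

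(b) *If $\log^4 n\le s_n\le n^{8/3}$, then $\Delta_n^+$ and $\Delta_n^-$ eventually lie between two positive multiples of $(\log n)^{1/2}s_n^{-1/8}$.*

THEOREM 3. *Assume* (A1)–(A4) *with a random design, and let $\varepsilon>0$. The following hold almost surely.*

(a) *If $s_n\ge n^{1+\varepsilon}$, then $\limsup\Delta^+_n\le0$. If $s_n\le n^{1-\varepsilon}$, then $\Delta_n^+\to\infty$.*

(b) *If $s_n\ge n^{2+\varepsilon}$, then $\limsup\Delta^-_n\le0$. If $s_n\le n^{2-\varepsilon}$, then $\Delta_n^-\to\infty$.*

Hanson and Pledger observed that $m_n$ can be too small, but not too large, at the ends of the interval. Theorem 3 shows the same asymmetry in the interior. Until enough sweeps have been made, each very close pair of design points acts like an end.

Section 2 describes the procedure. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 discusses the assumptions.

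**2. The estimators.** We stretch the axis by the factor $n$. Let $r_1<\dots<r_n$ be the ordered values of $nt_k$, and regard $Y$, $Z$ and $m$ as vectors in this order. The *gaps* are $\delta_j=r_{j+1}-r_j$. Put $a_j=1/\delta_j$ and $a_0=a_n=0$. Call $2,\dots,n-1$ the *inner* indices. For $x\in\mathbb R^n$ define

$$\nabla x_j=a_j(x_{j+1}-x_j),\qquad \nabla x_0=\nabla x_n=0,\qquad (Dx)_j=\nabla x_j-\nabla x_{j-1}.$$

The matrix $D$ is symmetric, and $x$ is concave exactly when $(Dx)_j\le0$ for every inner $j$. For inner $i,j$ let $M_{ij}=\langle De_i,De_j\rangle$. The nonzero entries of this symmetric matrix are given by

$$w_j:=M_{jj}=2(a_{j-1}^2+a_{j-1}a_j+a_j^2),$$

$$M_{j-1,j}=-a_{j-1}(a_{j-2}+2a_{j-1}+a_j),\qquad M_{j-2,j}=a_{j-2}a_{j-1}. \tag{2.1}$$

Write $\|x\|_w^2=\sum w_jx_j^2$, and let $\mathcal H$ be the set of nonnegative vectors with first and last coordinates zero.

Hildreth's procedure keeps a multiplier $H\in\mathcal H$, initially zero, and the fit $f=Y-DH$. A *visit* to $j$ replaces $H_j$ by $[H_j+(Df)_j/w_j]_+$ and updates $f$. A *sweep* visits $2,\dots,n-1$ in turn. Let $H^k$ and $f^k$ be the values after $k$ sweeps, and put

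$$v^k=H^k-H^{k-1},\qquad d^k=f^k-m=Z-DH^k.$$

As in [12], we obtain $m_{n,k}$ from $f^k$ by linear interpolation, continuing the two outer segments to $0$ and $1$. A bar denotes an average over $k=1,\dots,s$.

For inner $j$ let $\chi_j=-(Dm)_j$. By (A1), $\chi_j\ge0$ and $\sum\chi_j\le C/n$. The function

$$\Psi(H)=\tfrac12\|Z-DH\|^2+\langle\chi,H\rangle$$

differs from $\frac12\|Y-DH\|^2$ by a constant, and a visit minimizes it over one nonnegative coordinate. The visit to $j$ in sweep $k$ therefore lowers $\Psi$ by at least $\frac12w_j(v_j^k)^2$. Hence

$$\|d^k\|^2\le2\Psi(H^k),\qquad \Psi(H^k)\le\Psi(H^{k-1})-\tfrac12\|v^k\|_w^2. \tag{2.2}$$

Let $T$ be the strictly upper triangular part of $M$. Just after the visit to $j$, the $j$th partial derivative of $\Psi$ is $\gamma_j^k=-(Df^k)_j-(Tv^k)_j$. Consequently

$$\gamma_j^k\ge0,\qquad \gamma_j^kH_j^k=0. \tag{2.3}$$

We need some standard facts about gaps. A *stretch* is a set of consecutive gaps, and its length is their sum. In a regular design every gap lies between $c$ and $C$. In a random design the probability integral transformation changes gaps by bounded factors. So $\delta_j$ is within constant factors of $n\xi_j/(\xi_0+\dots+\xi_n)$, where the $\xi_j$ are independent standard exponential variables.

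It follows that $P(\delta_j\le y)\le Cy$. Also, the length of a stretch of $k\ge32$ gaps, divided by $k$, has bounded moments of orders $8$ and $-8$. By Chernoff's bounds, outside an event of probability $O(n^{-2})$, all gaps and the two end intervals have length at most $C\log n$, and every stretch of $k\ge\log^2n$ gaps

(G1) has length between $ck$ and $Ck$;

(G2) contains a gap shorter than $C(\log n)/k$;

(G3) contains, for every $y\ge1$, at most $Cy\log n$ gaps shorter than $y/k$.

**3. Proof of Theorem 1.** We first compare the procedure with the penalized problem

$$\Lambda(\tau)=\min_{G\in\mathcal H}\{\Psi(G)+\tau^{-1}\|G\|_w^2\}.$$

The potential function used is of a kind familiar from gradient methods. What matters here is that the exponent $0.3$ below exceeds $1/4$.

LEMMA 1. *For all distinct design points, all data and all $s\ge1$, with an absolute constant $C$,*

$$\Psi(H^s)+s^{-1}\|H^s\|_w^2\le Cs^{-0.3}\sum_{k=1}^sk^{-0.7}\Lambda(k).$$

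PROOF. In this proof only, use the coordinates $w_j^{1/2}H_j$. Then $\|\cdot\|_w$ is the Euclidean norm and $M$ is the Gram matrix of unit vectors. Its entries next to the diagonal are at most $1$ in absolute value. By (2.1), those two places from the diagonal are at most $\frac12$. Therefore $\|M\|\le4$, and

$$T=\tfrac12(M-I)+S,$$

where $S$ is skew-symmetric and $\|S\|\le\frac32$.

Write $H=H^k$, $v=v^k$, $\Psi_k=\Psi(H^k)$ and $x=H-G$, with $G\in\mathcal H$. Since $\Psi$ is quadratic, (2.3) gives

$$\Psi_k-\Psi(G)+\tfrac12\langle Mx,x\rangle=\langle\operatorname{grad}\Psi(H),x\rangle\le\langle Tv,x\rangle .$$

Now $\frac12\langle Mv,x\rangle-\frac12\langle Mx,x\rangle\le\frac18\langle Mv,v\rangle\le\frac12\|v\|^2$, so

$$\Psi_k\le\Psi(G)+\tfrac12\|v\|^2+\langle Sv-\tfrac12v,H\rangle+2\|v\|\|G\|. \tag{3.1}$$

Put $\tau=k+20$ and $F_k=\frac14\|H^k\|^2+\tau\Psi_k$. By (2.2),

$$F_k-F_{k-1}\le\tfrac12\langle v,H\rangle-\tfrac14\|v\|^2+\Psi_k-\tfrac12(\tau-1)\|v\|^2 .$$

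Applying (3.1) to three tenths of the term $\Psi_k$, we get

$$F_k-F_{k-1}\le0.7\Psi_k+0.3\Psi(G)+\langle0.35v+0.3Sv,H\rangle+0.6\|v\|\|G\|-\tfrac12(\tau-1)\|v\|^2 .$$

Since $Sv\perp v$, we have $\|0.35v+0.3Sv\|^2\le0.325\|v\|^2$. Thus

$$\langle0.35v+0.3Sv,H\rangle\le\frac{0.7}{4\tau}\|H\|^2+0.465\,\tau\|v\|^2,$$

$$0.6\|v\|\|G\|\le\frac9\tau\|G\|^2+0.01\,\tau\|v\|^2.$$

As $0.475\tau\le\frac12(\tau-1)$, the terms in $\|v\|^2$ may be dropped. Minimizing over $G$ gives

$$(1-0.7/\tau)F_k\le F_{k-1}+9\Lambda(k).$$

Finally $F_0=10\|Z\|^2\le C\Lambda(1)$, because $\|M\|\le4$. Iteration proves the lemma, since

$$\prod_{i=k}^s\Big(1-\frac{0.7}{i+20}\Big)^{-1}\le C(s/k)^{0.7}.$$

We shall use the following bumps. Let $J$ be a block of $l$ consecutive indices, with $l$ divisible by $4$. Let $J^*$ be $J$ with $l$ indices added on each side, and suppose that all indices of $J^*$ are inner. Define $\phi^J$ to be $1$ on $J$ and $0$ off $J^*$. Across the $l$ gaps on either side let it pass between $0$ and $1$ with slopes proportional to $\min(i,l+1-i)$, $i=1,\dots,l$.

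Take the middle half of each of these two stretches, and let $\lambda_J$ be the smaller of the two lengths. Successive slopes of $\phi^J$ differ by at most $4/(l\lambda_J)$, so

$$\|D\phi^J\|^2\le C/(l\lambda_J^2). \tag{3.2}$$

LEMMA 2. *Under* (A1)–(A3), *$E\Lambda(\tau)\le C(n\tau^{-1/\kappa}+n^{1/5})$ for all $\tau\ge1$.*

PROOF. Let $L=\min(\tau^{1/\kappa},n^{4/5})$. We must obtain the bound $Cn/L$. If $L<64$, take $G=0$. Otherwise consider the dyadic blocks $J=\{(i-1)l+1,\dots,il\}$, where $l$ is a power of two and $64\le l\le L$. Call $J$ *good* if all indices of $J^*$ are inner and

$$l^3\sum_{j\in J^*}w_j\le\tau .$$

When the first condition holds, the second fails with probability at most $C(l/L)^{5/2}$. Indeed, in a regular design it can fail only if $l\ge cL$. In a random design $P(w_j>y)\le Cy^{-1/2}$, whence

$$P\Big(\sum_{J^*}w_j>y\Big)\le\sum_{J^*}E\min(w_j/y,1)\le Cly^{-1/2},$$

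and we take $y=L^5/l^3$.

Select the maximal good blocks, which are disjoint. If a block of size $l$ is selected, then either $2l>L$ or its parent is not good. So, apart from a bounded number near the ends, each block of size $l$ is selected with probability at most $C(l/L)^{5/2}$. Similarly, the set $J_0$ of indices in no selected block has expected size at most $C(1+nL^{-5/2})$.

For a selected $J$, let $P_J$ be the orthogonal projection onto the vectors which are affine on $J$ and zero elsewhere. Put

$$U_j^J=\sum_{i\in J}(Z-P_JZ)_i(r_j-r_i)_+,\qquad R_J=\max_j|U_j^J|,\qquad G^J=U^J+R_J\phi^J .$$

Then $U^J$ vanishes off $J$, and

$$0\le G^J\le2R_J1_{J^*},\qquad Z1_J-DG^J=P_JZ-R_JD\phi^J.$$

Let $E'$ denote expectation given the design, and let $\ell_J$ be the distance between the extreme points of $J$. We have $E'\|P_JZ\|^2\le C$. The slopes of $U^J$ are partial sums of $Z-P_JZ$ over $J$, so Doob's inequality gives $E'R_J^2\le Cl\ell_J^2$. By (3.2) and goodness,

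$$E'\{\|Z1_J-DG^J\|^2+\tau^{-1}\|G^J\|_w^2\}\le C\zeta_J,\qquad \zeta_J=1+\ell_J^2/\lambda_J^2+\ell_J^2/l^2 .$$

The moment bounds of Section 2 give $E\zeta_J^2\le C$. By the Cauchy–Schwarz inequality, the sum of $\zeta_J$ over the selected blocks of size $l$ has expectation at most

$$C[1+(n/l)(l/L)^{5/4}]=C[1+(n/L)(l/L)^{1/4}].$$

Let $G=\sum G^J\in\mathcal H$, so that $Z-DG=Z1_{J_0}+\sum(Z1_J-DG^J)$. Each index lies in at most three sets $J^*$ of any one size. Minkowski's inequality over the sizes gives

$$E\{\|Z-DG\|^2+\tau^{-1}\|G\|_w^2\}\le C(\log^2n+n/L)\le Cn/L .$$

It remains to bound $\langle\chi,G\rangle$. For every $j$ we have $E'G_j\le CL^{1/2}\max_J\ell_J$, and $E\max_J\ell_J\le Cn^{4/5}$ by (G1). Hence

$$E\langle\chi,G\rangle\le Cn^{-1}n^{2/5}n^{4/5}\le Cn/L,$$

which proves the lemma.

PROOF OF THEOREM 1. Since $1/\kappa<0.3$, Lemmas 1 and 2 give

$$E\|d^s\|^2+s^{-1}E\|H^s\|_w^2\le C(ns^{-1/\kappa}+n^{1/5}). \tag{3.3}$$

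By convexity the same holds for $\bar d$ and $\bar H$. This proves the upper bounds.

Now let $s\le n^{4\kappa/5}$ and $l=\lceil As^{1/\kappa}\rceil$, where $A$ is a large constant. From the inner indices form $\lfloor(n-2)/(5l)\rfloor$ disjoint groups, each consisting of five consecutive blocks $J_1,\dots,J_5$ of size $l$. For odd $i$ let $W_i=\sum_{J_i}w_j$ and $\bar r_i=W_i^{-1}\sum_{J_i}w_jr_j$. For even $i$ let $V_i$ be the sum of squared deviations of the $r_j$, $j\in J_i$, from their ordinary mean.

Call a group *useful* if

$$W_1,W_3,W_5\ge cl^{\kappa-3}\qquad\text{and}\qquad V_2,V_4\ge cl^3.$$

For a small $c$, independent of $A$, every group is useful in a regular design. In a random design each is useful with probability at least $\frac12$. This is because the smallest of $l$ gaps exceeds $Cy/l$ with probability at most $e^{-y}$, and the middle third of a block has length at least $cl$ with probability close to one.

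For a useful group put $\theta_1=1/(\bar r_3-\bar r_1)$, $\theta_5=1/(\bar r_5-\bar r_3)$, $\theta_3=-\theta_1-\theta_5$, and

$$\psi(r)=\sum_{i=1,3,5}\frac{\theta_i}{W_i}\sum_{j\in J_i}w_j(r-r_j)_+ .$$

Since $\sum\theta_i=\sum\theta_i\bar r_i=0$, the function $\psi$ vanishes outside the group. Its slope is $\theta_1$ on $J_2$ and $-\theta_5$ on $J_4$. Regarding it as a vector, we get

$$\sum_j\frac{(D\psi)_j^2}{w_j}=\sum_{i=1,3,5}\frac{\theta_i^2}{W_i}\le Cl^{-\kappa}(\theta_1^2V_2+\theta_5^2V_4)\le Cl^{-\kappa}\|\psi\|^2 .$$

Let $P$ be the orthogonal projection onto the span of these vectors. It depends only on the design. The groups are disjoint, so $\|PDH\|^2\le Cl^{-\kappa}\|H\|_w^2$ for every $H\in\mathcal H$. Also $E\|PZ\|^2\ge cn/l$ for large $n$. By (3.3),

$$E\|d^s\|^2\ge\tfrac12E\|PZ\|^2-E\|PDH^s\|^2\ge ns^{-1/\kappa}(cA^{-1}-CA^{-\kappa}).$$

Take $A$ large. The same argument applies to $\bar d=Z-D\bar H$.

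**4. Uniform consistency.** We need a local form of Lemma 1. It is obtained with an exponential weight, in the manner of Gaffney's estimate for the heat equation [9].

LEMMA 3. *Let $s$ and $K$ be positive integers with $K^2\le s$, and let $g\ge1$ bound all the gaps. Suppose that every stretch of $K$ gaps has length between $cK$ and $CK$ and satisfies $K^3\sum\delta_j^{-2}\ge s$. For a sufficiently large constant $C_1$ and any $u\in[0,n]$, put*

$$\rho=C_1gK,\qquad\omega_j=1/\cosh((r_j-u)/\rho),$$

$$|x|^2=\sum\omega_jx_j^2,\qquad|x|_w^2=\sum\omega_jw_jx_j^2 .$$

*For $G\in\mathcal H$ let*

$$\mathcal E=|Z-DG|^2+\sum\omega_j\chi_jG_j+s^{-1}|G|_w^2+K^2s^{-1}|Z|^2 .$$

*Then*

$$\sum_{k=1}^s|d^k|^2+\max_{k\le s}|H^k|_w^2\le Cs\mathcal E .$$

PROOF. The constants below do not depend on $C_1\ge1$. Put $\eta=g/\rho=1/(C_1K)$. Neighboring weights are comparable, $|\nabla\omega_j|\le C\omega_j/\rho$, and $|(D\omega)_j|\le Cg\omega_j/\rho^2$ for inner $j$.

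Let $p_j=a_{j-1}(2a_{j-1}+a_j)$. Then $p_j\ge a_{j-1}^2$, and $p_j\le w_j$ for inner $j$. Define

$$z=Z-DG,\qquad x^k=H^k-G,\qquad X_k=\sum\omega_jp_j(x_j^k)^2,$$

$$N_k^2=|\nabla x^k|^2+K^{-2}|x^k|^2,\qquad B=\max_{0\le k\le s}X_k+\sum_{k=1}^s|d^k|^2 .$$

Note that $Dx^k=z-d^k$ and $X_0\le s\mathcal E$. We prove three inequalities and then combine them.

The first is

$$N_k^2\le CK^2(|Dx^k|^2+s^{-1}X_k). \tag{4.1}$$

Write $x=x^k$. If $n-1<3K$, all the weights are comparable, and (4.1) follows by summing $Dx$ twice, starting from $\nabla x_0=x_1=0$.

Otherwise divide the gaps into stretches of between $3K$ and $6K$ gaps. The weights are comparable on each. Fix one, and take sums over it. Among the right ends of its first $K$ gaps there is an index $i$ with

$$x_i^2\le K^3s^{-1}\sum p_jx_j^2.$$

There is another such index $i'$ among the right ends of its last $K$ gaps, and $r_{i'}-r_i\ge cK$. Every slope of $x$ in the stretch is within $\sum|(Dx)_j|$ of $(x_{i'}-x_i)/(r_{i'}-r_i)$. Therefore both $\max(\nabla x_j)^2$ and $K^{-2}\max x_j^2$ are at most

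$$CK\sum\{(Dx)_j^2+s^{-1}p_jx_j^2\}.$$

Summation over the indices and then over the stretches gives (4.1).

For the second inequality let

$$\Psi_\omega(H)=\tfrac12|Z-DH|^2+\sum\omega_j\chi_jH_j.$$

A visit to $j$ changes $\Psi_\omega$ by $\omega_j$ times the change in $\Psi$, plus the change in $\frac12\sum_{i=j\pm1}(\omega_i-\omega_j)d_i^2$. Here $|\omega_i-\omega_j|\le C\eta\omega_j$, and $d_i$ changes by at most $w_j^{1/2}|v_j^k|$. Throughout sweep $k$, $d_i$ stays within $\sum_{|h-i|\le1}w_h^{1/2}|v_h^k|$ of $d_i^k$. Hence, for large $C_1$,

$$\begin{aligned}\Psi_\omega(H^k)-\Psi_\omega(H^{k-1})&\le-\tfrac12|v^k|_w^2+C\eta|v^k|_w(|d^k|+|v^k|_w)\\&\le-\tfrac14|v^k|_w^2+C\eta^2|d^k|^2 .\end{aligned}$$

Summation over the sweeps gives

$$\max_{k\le s}|d^k|^2+\sum_{k=1}^s|v^k|_w^2\le C|Z|^2+C\eta^2B. \tag{4.2}$$

For the third inequality put $x=x^k$, $v=v^k$ and $y_j=\omega_jx_j$. By (2.3), $\langle\gamma^k,y\rangle\le0$, that is,

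$$-\langle d^k,Dy\rangle+\langle\chi,y\rangle\le\langle Tv,y\rangle. \tag{4.3}$$

The product rule, with nonexistent terms omitted at the two ends, is

$$(Dy)_j=\omega_j(Dx)_j+\delta_j\nabla x_j\nabla\omega_j+\delta_{j-1}\nabla x_{j-1}\nabla\omega_{j-1}+x_j(D\omega)_j .$$

Since $x_1=x_n=0$ and $\rho\ge K$, the left side of (4.3) is at least

$$\tfrac12|d^k|^2-\tfrac12|z|^2-C\eta|d^k|N_k-\sum\omega_j\chi_jG_j .$$

For the right side, (2.1) gives the identity

$$\langle Tv,y\rangle=\sum_jv_j\{-p_jy_j+(2a_{j-1}+a_j)\nabla y_{j-1}-a_{j-1}\nabla y_{j-2}\}.$$

Here $\sum p_jv_jy_j\ge\frac12(X_k-X_{k-1})$. The coefficients of the two slopes are at most $Cw_j^{1/2}$ in absolute value, and $|\nabla y_j|\le C\omega_j(|\nabla x_j|+|x_j|/\rho)$. Thus

$$X_k-X_{k-1}+|d^k|^2\le2\mathcal E+C(\eta|d^k|+|v^k|_w)N_k. \tag{4.4}$$

By (4.1), $\sum_{k=1}^sN_k^2\le CK^2(B+s\mathcal E)$. Sum (4.4) over initial ranges of $k$, and use (4.2) and the Cauchy–Schwarz inequality. This gives

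$$B\le Cs\mathcal E+C(K\eta B^{1/2}+K|Z|)(B+s\mathcal E)^{1/2}.$$

Now $K\eta=1/C_1$ and $K|Z|\le(s\mathcal E)^{1/2}$. For large $C_1$ it follows that $B\le Cs\mathcal E$.

Finally $a_j|x_j|\le a_j|x_{j+1}|+|\nabla x_j|$, so $|x^k|_w^2\le C(X_k+N_k^2)$. By (4.2), $K^2|d^k|^2\le Cs\mathcal E$. Since $K^2\le s$, (4.1) then gives $N_k^2\le Cs\mathcal E$. As $H^k=x^k+G$, the lemma is proved.

For the rest of this section assume (A1)–(A4), and use the following notation.

- For a regular design let $s\ge\log^4n$, $K=\lceil C_0s^{1/4}\rceil$ and $\Gamma_0=C_2\log n$.
- For a random design let $s\ge n^{1/2}$, $K=\lceil s^{1/5}\log^2n\rceil$ and $\Gamma_0=(\log n)^{C_2}$.

Here $C_0$ and then $C_2$ are chosen sufficiently large. In both cases put

$$b=\min(K,\lceil n^{2/3}\rceil),\qquad\Gamma=\Gamma_0\min(K,n)/b .$$

LEMMA 4. *Almost surely, for all large $n$, all such $s$, and every interval $I\subset[0,n]$ of length at most $K$,*

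$$\sum_{r_j\in I}\bar d_j^{\,2}\le\Gamma,\qquad\max_{k\le s}\sum_{r_j\in I}w_j(H_j^k)^2\le s\Gamma,\qquad\sum_{r_j\in I}\frac{[(D\bar f)_j]_+^2}{w_j}\le\frac\Gamma s. \tag{4.5}$$

*The last two sums are over inner indices.*

PROOF. For a block $J$ let $\Pi_JZ$ be the concave least squares fit to $Z$ on $J$. Bellec [2] proved that $E'\|\Pi_JZ\|^2\le C\sigma^2\log(e\,\#J)$ for any distinct design points. By Gaussian concentration and the Borel–Cantelli lemma, eventually all blocks satisfy

$$\|\Pi_JZ\|^2\le C\log n,\qquad\Big|\sum_{j\in J}Z_j\Big|\le C(\#J\,\log n)^{1/2}. \tag{4.6}$$

The hypotheses of Lemma 3 hold with $g=C$ for a regular design. By (G1) and (G2) they eventually hold with $g=C\log n$ for a random one.

Divide the indices into sections of $b$ consecutive indices, the last possibly shorter. Cut each section into pieces at its gaps shorter than $1/b$. In a regular design there are no such gaps, and the sum of the $w_j$ over a section is at most $Cb$. In a random design, (G3) shows that a section has at most $C\log n$ pieces. Applying (G3) with $y=2,4,8,\dots$ also shows that the sum of $w_j$ over the indices interior to these pieces is at most $Cb^2\log n$.

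On a piece $J$, the Kuhn–Tucker conditions give $Z1_J-\Pi_JZ=DG^J$, where $G^J\ge0$ is supported on the indices interior to $J$. Let $G=\sum G^J$. The slopes of $G^J$ are partial sums of $Z-\Pi_JZ$, so (4.6) gives

$$\max G_j\le Cb^{3/2}(\log n)^{1/2}.$$

Each section therefore contributes to $\|Z-DG\|^2+s^{-1}\|G\|_w^2$ at most $C\log n$ in a regular design, and at most $(\log n)^C$ in a random one.

The sum over the sections of their largest weights $\omega_j$ is at most $C\min(\rho,n)/b$. The other two terms of $\mathcal E$ satisfy

$$\langle\chi,G\rangle\le C(\log n)^{1/2},\qquad K^2s^{-1}|Z|^2\le CK^2s^{-1}\rho\log n\le Cg\log n .$$

Lemma 3, with $u$ the midpoint of $I$, now gives the first two bounds in (4.5).

For the third, average the inequality in (2.3) over $k$. Since $M_{j,j+2}\ge0$,

$$(D\bar f)_j\le-(TH^s)_j/s\le(w_jw_{j+1})^{1/2}H^s_{j+1}/s,$$

where the right side is read as zero for $j=n-1$. Apply Lemma 3 once more.

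The next lemma adapts the concavity argument of Lemmas 3 and 4 of [12] to short intervals.

LEMMA 5. *Almost surely, for all large $n$, the following holds. Let $I\subset[0,n]$ have length $h\le K$, where $h\ge\log n$ for a regular design and $h\ge\log^3n$ for a random one. Let $W(I)$ be the sum of $w_j$ over the inner $j$ with $r_j$ interior to $I$, and put*

$$e(I)=(\Gamma/h)^{1/2}+h(W(I)\Gamma/s)^{1/2}+h/n .$$

*On the stretched axis, $\bar m_{n,s}-m$ is at most $Ce(I)$ at both ends of $I$, and at least $-Ce(I)$ at its midpoint.*

PROOF. Subtract from $\bar m_{n,s}$ the value of $m$ at the midpoint, and also the function

$$\sum[(D\bar f)_j]_+(r-r_j)_+,$$

summed over the indices in $W(I)$. The result $F$ is concave on $I$. By (4.5), the Cauchy–Schwarz inequality and (A1), it differs from $\bar m_{n,s}-m$ by at most $Ce(I)$ on $I$.

The first and last thirds of $I$ each contain at least $ch$ design points. By (4.5), each therefore contains a point where $|F|\le Ce(I)$. The line through the graph of $F$ at these two points is bounded by $Ce(I)$ on $I$. By concavity, $F$ lies above this line at the midpoint and below it at the ends.

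PROOF OF THEOREM 2. Take $s=s_n$ and $h=b$ in Lemma 5. Since $W(I)\le Cb$, $b^4\le Cs$ and $b/n\le Cb^{-1/2}$, we have $e(I)\le C(\Gamma/b)^{1/2}$. For large $n$, every point of $[0,n]$ is an end of such an interval, and every point of $[\alpha n,\beta n]$ is a midpoint. Hence

$$\Delta_n^\pm\le C(\Gamma/b)^{1/2}.$$

For $s\le n^{8/3}$ this is at most $C(\log n)^{1/2}s^{-1/8}$. For larger $s$ it is at most $C(\log n)^{1/2}n^{-1/6}$. This proves the first assertion of (a) and the upper bounds in (b).

For the lower bounds let $s$ be any deterministic sequence with $\log^4n\le s\le n^{8/3}$. Then $\Gamma\le C\log n$. Let $H$ be any convex combination of $H^1,\dots,H^s$, and put $d=Z-DH$. Take blocks $J$ of size $l=AK$, where $A$ is a large fixed multiple of $4$. The set $J^*$ is covered by at most $CA$ intervals of length $K$. So (3.2) and (4.5) give

$$|\langle\phi^J,DH\rangle|\le Cl^{-3/2}(As\log n)^{1/2}\le CA^{-1}(K\log n)^{1/2}.$$

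For large $n$, at least $n^{1/4}$ disjoint sets $J^*$ fit in $[\alpha n,\beta n]$. The corresponding variables $\langle\phi^J,Z\rangle$ are independent centered normals with variance at least $\sigma^2l$. Almost surely, for all large $n$, one of them exceeds $c(l\log n)^{1/2}$ and another is below $-c(l\log n)^{1/2}$.

Choose $A$ large. Since $\phi^J\ge0$ and $\sum_j\phi_j^J\le3l$, both $d$ and $-d$ exceed $c(\log n)^{1/2}s^{-1/8}$ somewhere in $[\alpha n,\beta n]$. Taking $s=s_n$ proves (b).

If $s_n/\log^4n$ does not tend to infinity, then $s_n\le A'\log^4n$ infinitely often, for some $A'\ge1$. Taking $s=\lceil A'\log^4n\rceil$ completes the proof of (a).

PROOF OF THEOREM 3. We may assume $\varepsilon<\frac12$. Note that $\Gamma$ is at most a fixed power of $\log n$ when $s\le n^{10/3}$, and that $\Gamma\le n^{1/3+o(1)}$ always.

Call a gap *narrow* if it is shorter than $n^{-1/2-\varepsilon/4}$. For each fixed $A$, almost surely, for all large $n$:

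(i) no gap is shorter than $1/(n\log^2n)$;

(ii) no narrow gap lies within $\log^An$ of another narrow gap, of $0$, or of $n$.

To prove this, let $N$ be a power of two and $N\le n<2N$. A failure of (i) puts two of $t_1,\dots,t_{2N}$ within $1/(N^2\log^2N)$ of each other. This has probability $O(\log^{-2}N)$.

For (ii), call two of these points a close pair if they are within $N^{-3/2-\varepsilon/4}$ of each other. A failure produces a close pair within $CN^{-1}\log^AN$ of an end or of another close pair, possibly sharing a point with it. A union bound over pairs, triples and quadruples gives probability $O(N^{-\varepsilon/2}\log^AN)$. Both probabilities are summable over $N$.

From (i) and (G3), the sum of all the $w_j$ is at most $n^{2+o(1)}$.

For the positive assertions use Lemma 5 with $s=s_n\ge n^{1+\varepsilon}$ and $h=\Gamma\log^3n$. Then $h\le K$ for large $n$, and

$$e(I)^2\le o(1)+n^{o(1)}\Gamma^3W(I)/s. \tag{4.7}$$

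Suppose $s\ge n^{2+\varepsilon}$. The last term is at most $n^{-\varepsilon+o(1)}$ if $s\le n^{10/3}$, and at most $n^{-1/3+o(1)}$ otherwise. So both $\limsup\Delta_n^+$ and $\limsup\Delta_n^-$ are nonpositive.

It remains to bound $\Delta_n^+$ for those $n$ with $n^{1+\varepsilon}\le s\le n^3$. Here $h$ is at most a power of $\log n$. By (ii), each of $0,r_1,\dots,r_n,n$ is an end of an interval $I\subset[0,n]$ of length $h$ whose interior meets no narrow gap. (If there is a narrow gap nearby, take $I$ on the opposite side.) For this interval $W(I)\le n^{1+\varepsilon/2+o(1)}$, so (4.7) tends to zero uniformly. Between successive points of this list $\bar m_{n,s}-m$ is convex. Hence $\limsup\Delta_n^+\le0$.

For the negative assertions, let $H$ be any convex combination of $H^1,\dots,H^s$ and let $d=Z-DH$. By (4.5), at the two ends of any gap,

$$H_j,\ H_{j+1}\le\delta_j(s\Gamma)^{1/2}. \tag{4.8}$$

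Fix $A>0$. First take $s=\lceil n^{2-\varepsilon}\rceil$, and suppose that

$$\delta_j\le Cn^{-1+\varepsilon/4},\qquad\delta_{j-1},\delta_{j+1}\ge c,\qquad Z_j,Z_{j+1}\le-A. \tag{4.9}$$

By (4.8), $H_j$ and $H_{j+1}$ are $o(1)$. Since $H\ge0$,

$$(DH)_j+(DH)_{j+1}=\nabla H_{j+1}-\nabla H_{j-1}\ge-\frac{H_{j+1}}{\delta_{j+1}}-\frac{H_j}{\delta_{j-1}}=-o(1).$$

Hence $\min(d_j,d_{j+1})\le-A+o(1)$.

Next take $s=\lceil n^{1-\varepsilon}\rceil$, and suppose that

$$\delta_{j-2},\delta_{j+1}\le Cn^{-1/2+\varepsilon/4},\qquad\delta_{j-1},\delta_j\ge c,\qquad Z_j\ge A. \tag{4.10}$$

Now $H_{j-1}$ and $H_{j+1}$ are $o(1)$, and $H_j\ge0$. So $(DH)_j\le o(1)$ and $d_j\ge A-o(1)$.

It remains to see that these patterns occur. Outside an event of exponentially small probability, each $\delta_j$ is within constant factors of $\xi_j$, and a deterministic range of $cn$ indices has all its points in $[\alpha n,\beta n]$. Split this range into disjoint groups of five indices. Expressed in terms of the $\xi_j$ and $Z_j$, either pattern occurs in the different groups independently, with probability at least $c(A)n^{-1+\varepsilon/4}$ in each.

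By the Borel–Cantelli lemma, both (4.9) and (4.10) occur in $[\alpha n,\beta n]$ for all large $n$. Letting $A$ run through the integers completes the proof.

**5. Concluding remarks.** The exponents have a simple informal explanation. Averaging the errors over $l$ points requires multipliers of size $l^{3/2}$, and building these takes about $l^3\sum w_j$ sweeps, the sum being over those points. For regular spacing the sum has order $l$. For random spacing it is dominated by the smallest gap and has order $l^2$. This gives $l^4$ and $l^5$. The slowing is analogous to that of a random walk among traps with heavy-tailed depths [8].

The design condition of [12], that every interval receive a positive lower frequency of observations, is not enough here, however fast $s_n$ grows. Take a regular sequence $u_1,u_2,\dots$ and distinct points $t_{2i-1}=u_i$, $t_{2i}=u_i+\varepsilon_i$. This design satisfies their condition. By (2.2), $\|H^s\|_w^2\le s\|Z\|^2$. So if $\varepsilon_i$ decreases fast enough, $E(H_j^{s_n})^2\to0$ uniformly over the members of complete pairs with $i\ge\sqrt n$. All but $O(\sqrt n)$ of these pairs are flanked by two others, across gaps of length at least $c$. For such a pair $d_j+d_{j+1}=Z_j+Z_{j+1}+o(1)$ in mean square. Hence $\mathcal R(n,s_n)$ does not tend to zero.

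Theorem 1 does not depend on the order of the visits. If each sweep visits every inner index once, in any order, the matrix $T$ for that sweep still has the decomposition used in Lemma 1. Section 4 does use the left-to-right order.

The lower bounds in Theorems 2 and 3 were proved for every convex combination of the iterates, so they hold for the last iterate too. The upper bounds there were proved only for the average, for which the bounds on the constraint violations telescope. We do not know whether they hold for the last iterate, and we have not determined the $n^{o(1)}$ factors in Theorem 3.

## REFERENCES

[1] BECK, A. and TETRUASHVILI, L. (2013). On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23** 2037–2060.

[2] BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

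[3] BÜHLMANN, P. and YU, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* **98** 324–339.

[4] CHATTERJEE, S. (2016). An improved global risk bound in concave regression. *Electron. J. Stat.* **10** 1608–1629.

[5] DIMICCOLI, M. (2016). Fundamentals of cone regression. *Statist. Surv.* **10** 53–99.

[6] DÜMBGEN, L., FREITAG, S. and JONGBLOED, G. (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.* **13** 69–81.

[7] DYKSTRA, R. L. (1983). An algorithm for restricted least squares regression. *J. Amer. Statist. Assoc.* **78** 837–842.

[8] FONTES, L. R. G., ISOPI, M. and NEWMAN, C. M. (2002). Random walks with strongly inhomogeneous rates and singular diffusions: convergence, localization and aging in one dimension. *Ann. Probab.* **30** 579–604.

[9] GAFFNEY, M. P. (1959). The conservation property of the heat equation on Riemannian manifolds. *Comm. Pure Appl. Math.* **12** 1–11.

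[10] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

[11] GUNTUBOYINA, A. and SEN, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* **163** 379–411.

[12] HANSON, D. L. and PLEDGER, G. (1976). Consistency in concave regression. *Ann. Statist.* **4** 1038–1050.

[13] HILDRETH, C. (1954). Point estimates of ordinates of concave functions. *J. Amer. Statist. Assoc.* **49** 598–619.

[14] IUSEM, A. N. and DE PIERRO, A. R. (1990). On the convergence properties of Hildreth's quadratic programming algorithm. *Math. Programming* **47** 37–51.

[15] MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.
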